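# How Many Price Quotes You Need When You Have to Buy Your Knapsack

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the knapsack problem of Antoniadis, Huang, Ott and Verschae, in which one maximizes the profit of the chosen items minus a convex cost of their total weight. The cost function is given by an oracle, and their FPTAS needs $O(n^2/\epsilon)$ of its values. We determine how far this number can be reduced when $n$ and $1/\epsilon$ are polynomially related. For every $\delta>0$, all sufficiently small $\epsilon$ and all $n\ge\epsilon^{-\delta}$, every $(1-\epsilon)$-approximation needs $\Omega(n+\epsilon^{\delta}\sqrt{n/\epsilon})$ queries, even with randomization and unlimited time. We complement this by a deterministic FPTAS with $O((n+\sqrt{n/\epsilon})\log^2(n/\epsilon))$ queries.

The lower bound rests on an extremal example. For large $R$ and the cost $W^2$, at most $R^{\delta}$ items of integer weights summing to at most $R$ can have optimal solutions of $R^{1-\delta}$ different weights.

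## 1 Introduction

Antoniadis, Huang, Ott and Verschae [2] study a knapsack problem in which capacity has a price. Each of $n$ items has a weight $w_j$ and a profit $p_j$, and a knapsack of capacity $W$ costs $c(W)$. One looks for a set $A$ of items with maximum *net value* $\pi(A)=\sum_{j\in A}p_j-c(\sum_{j\in A}w_j)$. For convex non-decreasing $c$, they give a 2-approximation and an FPTAS.

In their model the items are known, but $c$ can only be learned by asking an oracle for one price at a time. Their 2-approximation asks for $O(n)$ prices. Their FPTAS needs two prices for each of the $O(n^2/\epsilon)$ entries of its table. We ask how many are necessary. This is a question about information, so a lower bound limits every future algorithm without any complexity assumption.

**Our Results.** Let $\delta\in(0,1)$ be a constant.

- In Section 3 we construct, for all large $R$, an instance with cost $W^2$, at most $R^\delta$ items and total integer weight at most $R$, whose optimal solutions have at least $R^{1-\delta}$ different weights. No such instance can have more than $R+1$.
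- In Section 4 we show that every randomized $(1-\epsilon)$-approximation for convex costs needs $\Omega(n)$ queries. If $\epsilon$ is sufficiently small and $n\ge\epsilon^{-\delta}$, it also needs $\epsilon^\delta\sqrt{n/\epsilon}$ queries.
- In Section 5 we give a deterministic FPTAS for convex costs with $O((n+\sqrt{n/\epsilon})\log^2(n/\epsilon))$ queries, independently of the size of the weights.

Thus, if $n=\lceil\epsilon^{-\alpha}\rceil$ for a constant $\alpha>0$, the optimal number of queries as $\epsilon\to0$ is
$$(1/\epsilon)^{\max\{\alpha,\,(1+\alpha)/2\}+o(1)}.$$
Some assumption on $n$ is needed in the lower bound, since $2^n$ queries always suffice. Our FPTAS saves queries, and we do not claim that it is faster than that of [2].

**Applications.** The motivating example in [2] is a data center whose energy cost grows convexly with its load. If each cost value comes from a measurement, a simulation or a supplier's quote, then the number of evaluations may matter more than the computation between them.

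**Related Work.** Barman et al. [3] gave a 3-approximation for convex costs, which was improved in [2]. We know of no earlier query lower bound for this problem, and of no published FPTAS with fewer queries than that of [2]. The lower bounds inherited from ordinary knapsack, such as [6], are conditional and concern running time. Hochbaum [8] proved unconditional lower bounds for resource allocation, where each variable has its own nonlinear function. Burkard, Hamacher and Rote [5] approximate a convex function with a number of evaluations that depends on the length of the interval and the increase of the slope. Our FPTAS uses a subdivision of this type, but neither quantity is bounded in our setting. Our example is related to convexly independent subsets of Minkowski sums [7], with the extra requirement that all other sums lie on one side of the curve.

Several ingredients of our proofs are known. Forcing numbers to be equal through their sum and their sum of squares is Behrend's idea [4], used for Subset Sum by Abboud et al. [1]. Lemma 1 combines Toom's multiplication by interpolation [12] with a cancellation in the spirit of Pan's trilinear aggregation [10]. Section 5 uses the rounding of Ibarra and Kim [9] and a counting lemma of Goemans (see [11]).

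**Challenges and Techniques.** If many weights are tied for the optimum, an adversary can hide a small discount at one of them. The difficulty is to create many ties with few items and small numbers, so that the discount is noticeable.

For the cost $W^2$, the profit must in effect compute the square of the weight. We can distribute this computation over groups of items, each holding copies of a few digits. The usual way to keep the copies consistent is to append test digits to the weights. This doubles their length and leaves only about $\sqrt R$ ties. We instead test each block of digits in positions that already carry more significant blocks. A failed test then changes the cost by a product of two long numbers, and the profits must compensate for it, although every group sees only a small part of either factor. Lemma 1 makes this possible.

For the upper bound, we show that $c$ has little curvature near the weights of those sets that cannot be improved by removing an item.

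## 2 Preliminaries and Notations

Weights are positive integers and profits are positive. A *cost function* is a convex non-decreasing function $c:[0,\infty)\to[0,\infty)$ with $c(0)=0$. A *query* returns $c(W)$ at a point $W$ chosen by the algorithm. We write $W_A$ and $p(A)$ for the weight and profit of a set $A$, $d_j=p_j/w_j$ for the density of item $j$, and OPT for the optimal net value.

A $(1-\epsilon)$-approximation returns, on every instance, a set of net value at least $(1-\epsilon)\mathrm{OPT}$ with probability at least $2/3$. We count its queries in the worst case over instances with $n$ items. Finally, $[r]:=\{0,\dots,r-1\}$.

We will use the following fact, which follows by looking at the lowest non-zero digit.

**Proposition 1.** *Let $B\ge2$ be an integer. If the integers $z_0,\dots,z_m$ have absolute value less than $B$ and are not all zero, then $|\sum_e z_eB^e|\ge1$.*

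## 3 Many Optimal Weights for Quadratic Costs

In this section we construct the example.

**Theorem 1.** *For every $\delta\in(0,1)$ and every sufficiently large integer $R$, there is an instance with $c(W)=W^2$ and at most $R^\delta$ items such that:*

1. *weights and profits are positive integers, the total weight is at most $R$, and the total profit is at most $2R^2$;*
2. *the optimal solutions have at least $R^{1-\delta}$ different weights.*

The proof has three steps. Lemma 1 gives a sparse formula for a product of two long numbers. With it we build groups of options such that, if one option is chosen from each group, the profit never exceeds the squared weight (Lemma 2) and often equals it (Lemma 3). Finally we turn the options into items.

Fix an integer $L\ge3$, the number of *levels*, and set
$$q:=2L^2,\qquad \Lambda:=q^2,\qquad r_1:=\Lambda^L,\qquad r_{h+1}:=\Lambda r_h^{\Lambda-1}.$$
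Thus $r_{h+1}$ is the number of axis-parallel lines in the grid $[r_h]^\Lambda$, and each of $q,r_1,r_2,\dots$ divides the next. Let $J:=[r_1]\times\dots\times[r_L]$ and $k:=|J|$. All of these are constants. The asymptotic notation in this section refers to an integer $B\to\infty$, and we always assume that $B$ is large enough. Set
$$Q:=B^k,\qquad D:=\lfloor B/\log B\rfloor,\qquad \beta_h:=B^{r_1\cdots r_{h-1}},$$
where $\beta_1=B$.

For $t\in[r]$, let $\mathcal L_{r,t}$ be the polynomial of degree less than $r$ that equals 1 at $t$ and 0 on the rest of $[r]$. It takes integer values at all integers. Define $b,a_1,\dots,a_L\in\mathbb Z^J$ by
$$b_j:=\prod_{e=1}^L\beta_e^{j_e},\qquad a_{h,j}:=\mathcal L_{r_h,j_h}(\beta_h)\prod_{e\ne h}\beta_e^{j_e}.$$
The entries of $b$ are exactly $1,B,\dots,B^{k-1}$.

An *$h$-fibre* is a subset of $J$ obtained by fixing all coordinates except the $h$-th. We read the restriction of a vector to an $h$-fibre as the values on $[r_h]$ of a polynomial of degree less than $r_h$. Let $C_h$ be the linear map that replaces, on each $h$-fibre, these values by the coefficients of the polynomial. Then $C_h$ is rational, invertible and independent of $B$, and
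$$a_h\cdot x=b\cdot C_hx. \tag{1}$$
In particular, all entries of $a_h$ and $b$ are $O(Q/B)$.

**Lemma 1.** *Let $1\le h<i\le L$. There are integer matrices $F_{hi},G_{hi}$ with at most $k/q$ rows each, and sets $N_{hi}(t)\subseteq[r_h]$ of size at most $\Lambda-1$ for $t\in[r_i]$, all independent of $B$, with the following property. For each $\omega\in\{a_i,b\}$ there is an integer matrix $M^\omega_{hi}$ with entries $O(Q^2/B^2)$ such that*

1. *$M^\omega_{hi}(j',j)=0$ unless $j'_h\in N_{hi}(j_i)$;*
2. *whenever $F_{hi}x=0$ and $G_{hi}u=0$,*
$$(a_h\cdot x)(\omega\cdot u)=\sum_{j',j\in J}M^\omega_{hi}(j',j)\,x_{j'}u_j.$$

*Proof.* Write $r=r_h$ and $s=r/q$. Let $F_{hi}x=0$ state that on each $h$-fibre the polynomial of $x$ has degree less than $r-s$. These are $(k/r)s=k/q$ equations, and we clear their denominators.

Set $A_t(x):=\sum_{j':\,j'_h=t}a_{h,j'}x_{j'}$. If $F_{hi}x=0$ and $f$ is a polynomial of degree less than $s$, then the product of $f$ with each fibre polynomial has degree less than $r$. Lagrange interpolation on each fibre therefore gives
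$$(a_h\cdot x)\,f(\beta_h)=\sum_{t\in[r]}A_t(x)f(t). \tag{2}$$

Next, cut each $h$-fibre into $q$ *runs* of $s$ consecutive indices. For a run $\rho=(j^0,\dots,j^{s-1})$, set $u_\rho(y):=\sum_eu_{j^e}y^e$ and $\gamma_\rho:=\omega_{j^0}$. Since $h\neq i$, both choices of $\omega$ satisfy $\omega_{j^e}=\gamma_\rho\beta_h^e$. Hence
$$\omega\cdot u=\sum_\rho\gamma_\rho u_\rho(\beta_h).$$

Number the axis-parallel lines of $[r]^\Lambda$ by $[r_{h+1}]$. The coordinate $j_i$ is constant on a run, and we assign the run to line $j_i\bmod r_{h+1}$. Let $N_{hi}(t)$ be the set of values of the $\Lambda-1$ fixed coordinates of line $t\bmod r_{h+1}$. Because $r_{h+1}$ divides $r_i$, all lines receive equally many runs. We can thus partition the runs into $k/(s\Lambda r^{\Lambda-1})$ *batches*, each with exactly one run on every line. Within a batch we identify runs with lines.

For a grid point $z$ on a line $\ell$, let $z_\ell$ be its coordinate in the direction of $\ell$. Let $G_{hi}u=0$ consist of the equations
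$$\sum_{\ell\ni z}u_\ell(z_\ell)=0, \tag{3}$$
one for each batch and each $z\in[r]^\Lambda$. Their number is $kr/(s\Lambda)=k/q$.

By (2) and then (3), the contribution of one batch to $(a_h\cdot x)(\omega\cdot u)$ is
$$\sum_z\sum_{\ell'\ni z}\gamma_{\ell'}A_{z_{\ell'}}(x)\,u_{\ell'}(z_{\ell'})
=-\sum_z\ \sum_{\substack{\ell,\ell'\ni z\\ \ell\ne\ell'}}\gamma_{\ell'}A_{z_{\ell'}}(x)\,u_\ell(z_\ell).$$
Let $M^\omega_{hi}$ be the coefficient matrix of the right-hand side, summed over all batches. In every term, $z_{\ell'}$ is a fixed coordinate of $\ell$, which proves the first statement. Each entry is a fixed integer combination of products of an entry of $a_h$ with an entry of $\omega$, so it is $O(Q^2/B^2)$. □

We now define the groups. There is a *variable* $(i,j)$ for each level $i$ and each $j\in J$. For $t\in[r_i]$, the *class* $\langle i,t\rangle$ consists of the $k/r_i$ variables $(i,j)$ with $j_i=t$. This class *needs* the classes $\langle h,t'\rangle$ with $h<i$ and $t'\in N_{hi}(t)$. Its *closure* consists of itself and the closures of the classes it needs. By induction, a closure at level $i$ has at most $1+(\Lambda-1)\sum_{h<i}\Lambda^{h-1}=\Lambda^{i-1}$ classes.

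**Definition 1.** *There is a* group *$g=(i,t,t')$ for each level $i$ and all $t,t'\in[r_i]$. It* holds *the variables in the closures of $\langle i,t\rangle$ and $\langle i,t'\rangle$. An* option *of $g$ assigns a value $x^g_v\in\{-D,\dots,D\}$ to each variable $v$ that it holds. A* selection *consists of one option from each group.*

A group holds at most $2\Lambda^{L-1}k/r_1\le k$ variables. The total number of options is therefore $O(D^k)=o(Q)$.

The *owner* of $v=(i,j)$ is the group $(i,j_i,j_i)$. Given a selection, let $x_v$ be the owner's value, and let $x_i:=(x_{i,j})_{j\in J}$. Set $\sigma_{g,v}:=1$ for every other holder $g$ of $v$. For the owner, let $\sigma_{g,v}$ be minus the number of other holders. With $g$ ranging over the holders of $(i,j)$, define
$$E_{i,j}:=\sum_g\sigma_{g,(i,j)}\,x^g_{i,j},\qquad \Phi_i:=\sum_j\sum_g\sigma_{g,(i,j)}\,(x^g_{i,j})^2,$$
and let $E_i:=(E_{i,j})_{j\in J}$. Then
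$$E_{i,j}=\sum_g(x^g_{i,j}-x_{i,j}),\qquad \Phi_i=\sum_j\sum_g(x^g_{i,j}-x_{i,j})^2+2\,x_i\cdot E_i. \tag{4}$$

The *tests* are the coordinates of $F_{hi}x_h$, $G_{hi}x_i$ and $G_{hi}E_i$, over all $h<i$. There are at most $3\binom L2k/q\le k$ tests. Call them $\varphi_0,\dots,\varphi_{k-1}$, padding with zeros. Put
$$\theta_i:=Q^{L-i},\qquad Y_i:=\theta_i\,(a_i\cdot x_i),\qquad Z_i:=\theta_iQ^4\,(b\cdot E_i),$$
and let $Y:=\sum_iY_i$ and $Z:=\sum_iZ_i$. The weight of the selection is
$$W:=Y+Z+Q^{L+4}\sum_{e\in[k]}\varphi_eB^e.$$

For the profit, we replace the products $Y_i^2$, $Y_hY_i$ and $Y_hZ_i$, where $h<i$, by expressions in which each monomial involves only one group:
$$\begin{aligned}
\widetilde Y_{ii}&:=\theta_i^2\sum_{j',j}a_{i,j'}\,a_{i,j}\;x^{(i,j'_i,j_i)}_{i,j'}\,x^{(i,j'_i,j_i)}_{i,j},\\
\widetilde Y_{hi}&:=\theta_h\theta_i\sum_{j',j}M^{a_i}_{hi}(j',j)\;x^{(i,j_i,j_i)}_{h,j'}\,x^{(i,j_i,j_i)}_{i,j},\\
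\widetilde Z_{hi}&:=\theta_h\theta_iQ^4\sum_{j',j}M^b_{hi}(j',j)\sum_{g\text{ holds }(i,j)}\sigma_{g,(i,j)}\,x^g_{h,j'}\,x^g_{i,j}.
\end{aligned}$$
Terms with a zero matrix entry are omitted. The other terms are well defined, since by Lemma 1 every holder of $(i,j)$ then also holds $(h,j')$. The profit of the selection is
$$P:=\sum_i\widetilde Y_{ii}+2\sum_{h<i}\bigl(\widetilde Y_{hi}+\widetilde Z_{hi}\bigr)-Q^7\sum_i\theta_i^2\Phi_i.$$

Collecting the monomials of each group, we give every option $o$ an integer weight $w(o)$ and an integer profit $p(o)$, possibly negative, whose sums over a selection are $W$ and $P$. Since $D=o(B)$ and $D^2=o(Q)$, we have
$$|Y_i|=o(\theta_iQ),\qquad |Z_i|=o(\theta_iQ^5),\qquad |\Phi_i|=o(Q), \tag{5}$$
$$|w(o)|=o(Q^{L+5}),\qquad |p(o)|=o(Q^{2L+6}). \tag{6}$$
A selection is *consistent* if all holders of each variable give it the same value.

**Lemma 2.** *Every selection satisfies $P\le W^2$. A consistent selection whose tests all vanish satisfies $W=Y$ and $P=W^2$.*

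*Proof.* Every test is $o(B)$. If one is non-zero, Proposition 1 and (5) give $|W|\ge Q^{L+4}/2$, and then $P<W^2$ by (6). So assume that all tests vanish.

If the selection is consistent, then all $E_i$, $\Phi_i$ and $\widetilde Z_{hi}$ vanish. Moreover $\widetilde Y_{ii}=Y_i^2$, and $\widetilde Y_{hi}=Y_hY_i$ by Lemma 1. Hence $P=Y^2=W^2$.

Otherwise, let $f$ be the smallest level on which two holders of a variable disagree. We compare $P$ with $W^2=Y^2+2YZ+Z^2$. For $h<f$, all copies of the level-$h$ variables agree. Thus $Z_h=\Phi_h=0$ and $\widetilde Y_{hh}=Y_h^2$, and Lemma 1 gives
$$\widetilde Y_{hi}=Y_hY_i,\qquad \widetilde Z_{hi}=Y_hZ_i\qquad\text{for all }i>h.$$
So all terms of $Y^2+2YZ$ and of $P$ that involve a level smaller than $f$ vanish or cancel in $W^2-P$.

Each remaining term $Y_hY_i$, $Y_hZ_i$, $\widetilde Y_{hi}$ or $\widetilde Z_{hi}$ has both indices at least $f$, and is $O(\theta_f^2Q^6)$. By (5), the same bound holds for $Q^7\theta_i^2\Phi_i$ with $i>f$. Therefore
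$$W^2-P=Z^2+\theta_f^2\bigl(Q^7\Phi_f+O(Q^6)\bigr). \tag{7}$$

*Case 1: $E_f=0$.* Then $\Phi_f\ge1$ by (4), and (7) is positive.

*Case 2: $E_f\ne0$.* Then $|Z_f|\ge\theta_fQ^4$ by Proposition 1, whereas $|Z_i|=o(\theta_fQ^4)$ for $i>f$. Hence $Z^2\ge\theta_f^2Q^8/2$. Since $Q^7\Phi_f=o(Q^8)$, the expression (7) is again positive. □

**Lemma 3.** *The consistent selections whose tests all vanish have at least $Q^{L-2}$ different weights.*

*Proof.* A consistent selection is a vector in $\{-D,\dots,D\}^{Lk}$. On such vectors the tests are $k$ fixed homogeneous linear forms with integer coefficients. Together they take $O(D^k)$ values on $\{0,\dots,D\}^{Lk}$, so $\Omega(D^{(L-1)k})$ of these vectors share the same value. Subtracting one of them from each, we obtain $\Omega(D^{(L-1)k})\ge Q^{L-2}$ consistent selections whose tests vanish.

By (1), their weights are $\sum_iQ^{L-i}\,b\cdot C_ix_i$. After clearing a fixed denominator, this is an expansion in base $B$ with digits $o(B)$. As each $C_i$ is invertible, Proposition 1 shows that the weights are distinct. □

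*Proof (Theorem 1).* Number the groups $1,\dots,m$, where $m$ is a constant, and set $\tau_g:=(m+1)^m+(m+1)^{g-1}$. Non-negative integers $n_g$ satisfy $\sum_gn_g\tau_g=\sum_g\tau_g$ only if they all equal 1. Indeed, $\sum_g\tau_g<(m+1)^{m+1}$ forces $\sum_gn_g\le m$, and then we can compare digits in base $m+1$.

Let $T:=Q^{L+6}\sum_g\tau_g$. For each option $o$ of group $g$, create an item of weight $\hat w(o):=Q^{L+6}\tau_g+w(o)$ and profit $p(o)+2T\hat w(o)$. Both are positive integers by (6). For any set $A$ of items,
$$\pi(A)=T^2+\sum_{o\in A}p(o)-(W_A-T)^2.$$
If $A$ is a selection, this equals $T^2+P-W^2$. Otherwise, since there are only $o(Q)$ items, (6) gives $|W_A-T|\ge Q^{L+6}/2$ and $\sum_{o\in A}p(o)=o(Q^{2L+7})$, so $\pi(A)<T^2$. By Lemmas 2 and 3, the optimum is $T^2$, and it is attained at $Q^{L-2}$ or more weights.

There are at most $Q$ items, and both $T$ and the total weight are at most $Q^{L+7}$. The set of all items has net value at most $T^2$, so the total profit is at most $2Q^{2(L+7)}$.

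Finally, choose $L$ with $L+7>9/\delta$, and take the largest $B$ with $Q^{L+7}\le R$. For large $R$ we have $Q^{L+7}\ge R/2$. Thus $Q\le R^\delta$ and $Q^{L-2}\ge R^{1-\delta}$. □

## 4 Lower Bound for Convex Costs

In this section we turn the ties of Theorem 1 into a query lower bound.

**Theorem 2.** *Consider any $(1-\epsilon)$-approximation for convex costs on $n$ items, possibly randomized and of unbounded running time.*

1. *For every $\epsilon\in(0,1)$, it makes at least $n/3-1$ queries.*
2. *For every $\delta\in(0,1)$ there is an $\epsilon_0>0$, depending only on $\delta$, such that it makes at least $\epsilon^\delta\sqrt{n/\epsilon}$ queries whenever $\epsilon\le\epsilon_0$ and $n\ge\epsilon^{-\delta}$.*

Both statements use a standard adversary argument.

**Lemma 4.** *Fix $n$ items and cost functions $c_0,c_1,\dots,c_K$, and let $V_0$ be the optimum under $c_0$. Suppose that the optimum under each of $c_1,\dots,c_K$ is at least $V_0+1$, and that at every point at most two of these functions differ from $c_0$. If $\epsilon(V_0+1)<1$, then every $(1-\epsilon)$-approximation makes at least $K/3-1$ queries.*

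*Proof.* Suppose that the algorithm makes at most $z$ queries. Fix its random bits and run it on $c_0$. At most $2(z+1)$ of the functions differ from $c_0$ at a queried point or at the weight of the output. On each other function the algorithm returns the same set, whose net value is at most $V_0<(1-\epsilon)(V_0+1)$. Averaging over the random bits and over $c_1,\dots,c_K$ gives $2/3\le2(z+1)/K$. □

Let $\psi$ be the piecewise linear interpolation of $y^2$ at the non-negative integers. Its slope on $[y,y+1]$ is $2y+1$. A *discount* at an integer $y\ge2$ lowers $\psi(y)$ by 1 and interpolates again. The four slopes around $y$ become
$$2y-3,\quad 2y-2,\quad 2y+2,\quad 2y+3,$$
so the result is still a cost function. It differs from $\psi$ only on $(y-1,y+1)$.

*Proof (Theorem 2).* For the first statement, take $w_j=j+1$, $p_j=(j+1)^2$ and $c_0=\psi$. Then $V_0=0$, and a discount at $w_j$ gives item $j$ net value 1. Apply Lemma 4 with $K=n$.

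If $n>1/\epsilon$, the second statement follows from the first. So let $\epsilon^{-\delta}\le n\le1/\epsilon$, and set
$$t:=\lfloor n\epsilon^{\delta/2}/2\rfloor,\qquad R:=\lfloor(6t\epsilon)^{-1/2}\rfloor.$$
Both tend to infinity as $\epsilon\to0$, uniformly in $n$, and $R\le1/\epsilon$. Take the instance of Theorem 1 for $\delta/2$ and $R$. Denote its total weight by $S\le R$, its total profit by $\Pi\le2R^2$, and its optimum by $\Gamma\le\Pi$.

We combine $t$ copies of this instance at different scales. In copy $a\in\{1,\dots,t\}$, the weights are multiplied by $u_a:=(3R^2)^{t-a}$ and the profits are unchanged. Let $M$ be the total weight of all copies, and put
$$H_a:=(t+a)M\quad(1\le a\le t+1),\qquad O_a:=H_a+S\sum_{a'>a}u_{a'}\quad(1\le a\le t).$$
Note that $O_a+Su_a\le H_{a+1}$. Let $c_0$ vanish on $[0,H_1]$. On $[H_a,H_{a+1}]$, give it slope

- $1/u_a$ between $H_a$ and $O_a$;
- $(2y+1)/u_a$ between $O_a+yu_a$ and $O_a+(y+1)u_a$, for each $y\in[S]$;
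- $2S/u_a$ between $O_a+Su_a$ and $H_{a+1}$.

These slopes are non-decreasing, since $2S/u_a\le1/u_{a+1}$. Moreover,
$$c_0(O_a+yu_a)=c_0(O_a)+\psi(y)\qquad\text{for }0\le y\le S. \tag{8}$$

For each $a\le t$, add a *selector* item of weight $H_a$ and profit $c_0(O_a)+a\Pi$. So far there are at most $t(R^{\delta/2}+1)\le n$ items. Fill up to $n$ with items of weight $H_{t+1}+1$ and profit 1. Beyond $H_{t+1}$, give $c_0$ a slope exceeding both $2S$ and the total profit.

We claim that $V_0=t\Pi+\Gamma$. A set containing a filler or two selectors weighs at least $H_{t+1}+1$ and has negative net value. A set with neither fillers nor selectors has net value at most $t\Pi$.

It remains to consider selector $a$ together with items from the copies. The weight of every such set lies in $[H_a,H_{a+1}]$. An item from a copy $a'<a$ adds cost at least $u_{a'}/u_a\ge3R^2>\Pi$, so it is best omitted. An item from a copy $a'>a$ adds cost at most $Su_{a'}\cdot2S/u_a<1$, so it is best included. With these choices, suppose that the items taken from copy $a$ have profit $p$ and unscaled weight $y$. By (8), the net value is
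$$a\Pi+(t-a)\Pi+p-y^2.$$
Its maximum is $t\Pi+\Gamma$, which proves the claim.

For each $a$, and each optimal weight $y$ of the original instance with $2\le y\le S-1$, apply the discount at $y$ to the copy of $\psi$ in (8). This preserves convexity, also for $y=S-1$, where the increased slope is $2S/u_a$. It raises the optimum to at least $V_0+1$. Every point is affected by at most two discounts, and the number of discounts is
$$K\ge t(R^{1-\delta/2}-3)=\Omega\bigl(\epsilon^{\delta/2}\sqrt{t/\epsilon}\bigr)=\Omega\bigl(\epsilon^{3\delta/4}\sqrt{n/\epsilon}\bigr).$$
Finally, $\epsilon(V_0+1)\le5\epsilon tR^2<1$. Lemma 4 gives at least $K/3-1\ge\epsilon^\delta\sqrt{n/\epsilon}$ queries for sufficiently small $\epsilon$. □

The weights in this proof have $O(n\log(1/\epsilon))$ bits. A single copy gives a bound with small weights. Applying discounts directly to Theorem 1 shows that exact optimization needs $\Omega(R^{1-\delta})$ queries on at most $R^\delta$ items of total weight at most $R$. Asking for all $R$ prices is thus nearly optimal, even with so few items.

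## 5 FPTAS with Few Queries for Convex Costs

In this section we show that Theorem 2 is nearly tight. We use the 2-approximation of [2, Theorem 1], which returns a set of net value at least $\mathrm{OPT}/2$. It evaluates $c$ a constant number of times per item. Our algorithm, given in Figure 1, lists polynomially many candidates and then estimates their costs together.

> **Algorithm:**
>
> 1. Use the 2-approximation to find $V$ with $V\le\mathrm{OPT}\le2V$. If $V=0$, output $\emptyset$. Otherwise set $\xi:=\epsilon V/(2n)$ and $\eta:=\epsilon V/4$, and number the items by non-decreasing weight.
> 2. For each $j$, set $g_i:=p_i-w_ic(w_j)/w_j$ and consider the items $i<j$ with $g_i\ge0$. For each attainable value of $\sum_{i\in S}\lfloor ng_i/\xi\rfloor$, find a lightest set $S$ of these items by dynamic programming. Make $S\cup\{j\}$ a candidate.
> 3. For each item $i$, discard the candidates $A\ni i$ with $c(W_A)-c(W_A-w_i)>p_i+\xi$. Find them by binary search on $W_A$.
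> 4. Process the sorted list of distinct remaining weights recursively. For a sublist with extremes $x$ and $y$, query $c$ at $x$, $y$ and $(x+y)/2$. If the sublist has at most two entries, or the chord over $[x,y]$ exceeds $c$ by at most $\eta$ at the midpoint, estimate its costs by the chord. Otherwise split it into two halves sharing the median entry.
> 5. Output a remaining candidate of maximum estimated net value.

**Fig. 1.** An FPTAS with few queries.

**Theorem 3.** *For convex costs and $0<\epsilon\le1/2$, the algorithm in Figure 1 returns a set of net value at least $(1-\epsilon)\mathrm{OPT}$. It uses a number of arithmetic operations polynomial in $n$ and $1/\epsilon$, and makes $O((n+\sqrt{n/\epsilon})\log^2(n/\epsilon))$ queries.*

Let $\lambda$ be the right derivative of $c$. The main task is to bound the number of splits in Step 4.

**Definition 2.** *A non-empty set $A$ is* stable *if $c(W_A)-c(W_A-w_i)\le p_i$ for all $i\in A$. An interval $[x,y]$ is* $\eta$-bent *if $(y-x)(\lambda(y)-\lambda(x))>\eta$.*

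**Lemma 5.** *Let $\eta>0$ and $\rho\ge\max\{2,\mathrm{OPT}/\eta\}$. Any family of $\eta$-bent intervals with disjoint interiors, whose endpoints are weights of stable sets, has $O((n+\sqrt{n\rho})\log(n\rho))$ members.*

We first deduce the theorem from this lemma.

*Proof (Theorem 3).* In Step 2, convexity gives $g_i\le p_i-c(w_i)\le2V$. The rounded sums are thus at most $4n^3/\epsilon$. There are $O(n^4/\epsilon)$ candidates, and the number of operations is polynomial.

Let $j$ be the last item of an optimal set. The convex function $\hat c(W):=c(W)-Wc(w_j)/w_j$ vanishes at 0 and at $w_j$, so it is non-decreasing for $W\ge w_j$. For every set $S$ of earlier items,
$$\pi(S\cup\{j\})=g_j+\sum_{i\in S}g_i-\hat c(w_j+W_S).$$
Removing the items with $g_i<0$ from $S$ therefore loses nothing. Replacing the rest by a lightest set with the same rounded sum loses at most $\xi$. Hence some candidate $A^*$ has $\pi(A^*)\ge\mathrm{OPT}-\xi$. It survives Step 3, since otherwise removing an item from it would give a net value above OPT.

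The difference between a chord and $c$ is non-negative and concave, so it is at most twice its value at the midpoint. Step 4 thus overestimates each cost by an amount between 0 and $2\eta$. The output has net value at least $\mathrm{OPT}-\xi-2\eta\ge(1-\epsilon)\mathrm{OPT}$.

Steps 1 and 2 make $O(n)$ queries. Step 3 makes $O(n\log(n/\epsilon))$, where binary search is valid because $c(W)-c(W-w_i)$ is non-decreasing in $W$. The surviving candidates are stable in the instance with profits $p_i+\xi$, whose optimum is at most $\mathrm{OPT}+n\xi\le3V$. The sublists split at any one depth of Step 4 span $\eta$-bent intervals with disjoint interiors. Lemma 5, applied to that instance with $\rho=12/\epsilon$, bounds their number. There are $O(\log(n/\epsilon))$ depths, and the theorem follows. □

To prove Lemma 5, we cover the stable weights by intervals on which $c$ has small total curvature.

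**Lemma 6.** *The weights of all stable sets can be covered by at most $4n$ disjoint intervals $I_a=[\ell_a,e_a]$, of lengths $s_a\le\ell_a$, such that*

1. *for each $a$, some set $B_a$ has weight $s_a$ and profit at least $s_a\lambda(\ell_a)$;*
2. *the numbers $K_a:=\int_{I_a}(\lambda(W)-\lambda(\ell_a))\,dW$ sum to at most $4\,\mathrm{OPT}$.*

*Proof.* Repeatedly take a heaviest stable set $A$ whose weight is not yet covered. Let $B_a$ be a heaviest subset of $A$ of weight at most $W_A/2$, and add the interval $I_a:=[W_A-W_{B_a},W_A]$. Each new interval lies strictly to the left of the earlier ones, and $s_a\le\ell_a$. For $i\in B_a$, stability gives
$$p_i\ge c(e_a)-c(e_a-w_i)\ge w_i\lambda(\ell_a), \tag{9}$$
which proves the first statement.

We next count the intervals. If $A\setminus B_a$ is a single item, then $\ell_a$ is an item weight, and this happens at most $n$ times. Otherwise the lightest item of $A\setminus B_a$ weighs at most $W_A/2$, and hence at most $s_a$. It cannot be added to $B_a$, so $s_a>W_A/4$. The right endpoints of intervals of this second kind therefore differ by factors greater than $4/3$.

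Sort the items by non-decreasing weight and let $S_i:=w_1+\dots+w_i$. If $W$ is a subset sum with $S_{i-1}<W\le S_i$, then also $W\ge w_i$, and so $W\in[S_i/2,S_i]$. Each of these $n$ ranges contains at most three right endpoints of the second kind. This gives at most $4n$ intervals in total.

For the second statement, let $\sigma:=\max_as_a$, attained by $B^*$. We may assume $\sigma>0$. The ranges $[\lambda(\ell_a),\lambda(e_a)]$ have disjoint interiors. We divide the intervals into three cases.

*Case 1: $e_a\le\sigma$.* We have $K_a\le\ell_a(\lambda(e_a)-\lambda(\ell_a))$. Summing over the intervals of this case gives
$$\sum_aK_a\le\int_0^\sigma\sum_{a:\,\ell_a\ge W}\bigl(\lambda(e_a)-\lambda(\ell_a)\bigr)\,dW\le\int_0^\sigma\bigl(\lambda(\sigma)-\lambda(W)\bigr)\,dW=\sigma\lambda(\sigma)-c(\sigma).$$
By the first statement $p(B^*)\ge\sigma\lambda(\sigma)$, so this is at most $\pi(B^*)\le\mathrm{OPT}$.

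*Case 2: $\ell_a<\sigma<e_a$.* There is at most one such interval. Adding the items of $B_a$ one at a time, starting at weight $\ell_a$, item $i$ increases the cost by at most $p_i$, by (9) and convexity. Hence $K_a\le p(B_a)-s_a\lambda(\ell_a)\le\pi(B_a)\le\mathrm{OPT}$.

*Case 3: $\ell_a\ge\sigma$.* In the same process, item $i$ increases the cost by at most $w_i\min\{d_i,\lambda(e_a)\}$. Since $d_i\ge\lambda(\ell_a)$,
$$K_a\le\sum_{i\in B_a}w_i\bigl(\min\{d_i,\lambda(e_a)\}-\lambda(\ell_a)\bigr)=\int_{\lambda(\ell_a)}^{\lambda(e_a)}\ \sum_{i\in B_a:\,d_i>y}w_i\;dy. \tag{10}$$
Sort the items with $w_i\le\sigma$ and $d_i>\lambda(\sigma)$ by non-increasing density. Let $C$ be the shortest prefix of weight at least $\sigma$, or the whole list if there is none. For $y\ge\lambda(\sigma)$, the set $\{i\in C:d_i>y\}$ either weighs at least $\sigma$ or contains every item with $w_i\le\sigma$ and $d_i>y$. Its weight is therefore at least the integrand in (10). Summing over the intervals of this case,
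$$\sum_aK_a\le\int_{\lambda(\sigma)}^\infty\ \sum_{i\in C:\,d_i>y}w_i\;dy=p(C)-\lambda(\sigma)W_C.$$
Separating its last item splits $C$ into at most two sets of weight at most $\sigma$. Since $c(W)\le\lambda(\sigma)W$ for $W\le\sigma$, the last expression is at most $2\,\mathrm{OPT}$. □

*Proof (Lemma 5).* Number the intervals $I_a$ of Lemma 6 from left to right. A member of the family that lies in no $I_a$ contains a gap between two of them. There are at most $4n$ such members, and we discard them. Each remaining member $[x,y]\subseteq I_a$ has a *scale* $\kappa:=\lfloor\log_2(y-x)\rfloor$ and a *type* $(a,\kappa)$.

*Claim.* The number $T$ of occurring types is $O(n\log(n\rho))$.

First, only $O(n\log(2n))$ scales occur. This is Goemans' lemma, and we include the argument. Choose $z$ lengths with distinct scales of the same parity. In sorted order each is more than twice the previous one, so their $2^z$ subset sums are distinct. Each length is a combination of the item weights with coefficients in $\{-1,0,1\}$. Hence $2^z\le(2z+1)^n$, which gives $z=O(n\log(2n))$.

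Call a type $(a,\kappa)$ *deep* if $s_a\ge2^{\kappa+1}\rho$. For each $a$, only $O(\log\rho)$ occurring types are not deep. It thus suffices to show that two occurring deep types cannot share a scale.

Suppose that $(a,\kappa)$ and $(a',\kappa)$ are deep, where $a<a'$, and let $[x,y]$ have type $(a,\kappa)$. We have $s_a\le\ell_a\le x$, $y\le\ell_{a'}$ and $s_{a'}\le\ell_{a'}$. Therefore
$$\pi(B_{a'})\ge\int_0^{s_{a'}}\bigl(\lambda(\ell_{a'})-\lambda(W)\bigr)\,dW\ge\min\{s_a,s_{a'}\}\bigl(\lambda(y)-\lambda(x)\bigr)>\rho\eta\ge\mathrm{OPT}.$$
This contradiction proves the claim.

Now let $m_{a,\kappa}$ be the number of members of type $(a,\kappa)$. Across each of them, $\lambda$ increases by more than $\eta2^{-\kappa-1}$. The $\nu$-th from the left has length at least $2^\kappa$, so it contributes at least $(\nu-1)\eta/2$ to the integral $K_a$. Summing over the occurring types, Lemma 6 gives
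$$\sum m_{a,\kappa}(m_{a,\kappa}-1)\le16\,\mathrm{OPT}/\eta\le16\rho.$$
By the Cauchy–Schwarz inequality, $\sum(m_{a,\kappa}-1)\le4\sqrt{T\rho}$. The original family therefore has at most $4n+T+4\sqrt{T\rho}$ members, and the claim completes the proof. □

## 6 Conclusion

For polynomially related $n$ and $1/\epsilon$, approximating the knapsack problem with convex costs takes $n+\sqrt{n/\epsilon}$ queries, up to a subpolynomial factor. We do not know whether the factor $\epsilon^\delta$ in Theorem 2 can be replaced by an inverse polylogarithmic one. The query complexity also remains open when $n$ is polylogarithmic in $1/\epsilon$, since the number of groups in our construction grows very quickly with $1/\delta$.
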